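# Density Evolution for Large-Alphabet Irregular LDPC Ensembles on the BEC Can Oscillate and Be Chaotic From Nonstandard Initial Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential analysis of low-density parity-check (LDPC) ensembles over GL$(2^m)$ on the binary erasure channel (BEC) uses two facts: density evolution (DE) converges, and the potential does not increase along it. Both are known when the initial density is comparable with its first iterate. We show that this hypothesis cannot be removed. For every erasure probability in $(0,1)$ and all sufficiently large $m$, we construct irregular ensembles whose DE has positive topological entropy and orbits of every period. Along suitable orbits, the potential follows any prescribed sequence of finitely many levels. For erasure probabilities slightly below the reciprocal of an integer, and for $p=2$, odd $p\ge5$ or $p\ge15$, we also construct a single ensemble in which, for all large $m$, an open set of initial densities cycles through $p$ disjoint regions. All these ensembles have very large degrees. For $m\le2$, DE converges from every initial density.

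## I. Introduction

Density evolution describes belief propagation on long LDPC codes [1]. For binary codes on the BEC it iterates an increasing function of one variable. Every orbit is therefore monotone, and the fixed points form a chain. Yedla *et al.* [2] based a proof of threshold saturation on a potential function for such scalar recursions. Kumar *et al.* [3] extended the method to binary memoryless symmetric channels.

For ensembles over GL$(2^m)$, Rathi and Urbanke [4] reduced DE on the BEC to a recursion in $m$ variables. Andriyanova and Graell i Amat [5] showed that it preserves a partial order. For regular ensembles they introduced the limit of DE from a general initial density, and they proved that it exists for the fully erased start. Zhang *et al.* [6] then found an explicit potential for all degree distributions and all $m$. Their Lemmas 5 and 6 state that DE converges and that the potential does not increase, *provided the initial density is comparable with its first iterate*. The recent framework of Lyu and He [7] for general symmetric channels also gives convergence of monotone DE sequences.

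It is natural to ask whether comparability is needed. Order preservation alone permits complicated dynamics, as Smale [8] showed for differential equations; see [9] for maps. Nonbinary DE, however, is a very special monotone map. It has a potential, it computes exact posteriors on a tree, and its only design parameters are two polynomials with nonnegative coefficients. Chaos has been observed in iterative decoders of finite codes [10], but to our knowledge no nonconvergent orbit of exact DE on the BEC has been reported.

In this paper we show that such orbits exist. There are three results.

- For every $\epsilon\in(0,1)$, every $N\ge2$ and all large $m$, some ensemble has $N$ sets of densities that DE can visit in any order. The potential takes separated values on these sets, and they contain pairwise incomparable fixed points (Theorem 1).
- Nonconvergence can occur on an open set. For $\epsilon$ slightly below $1/k$, and for $p=2$, odd $p\ge5$ or $p\ge15$, one fixed ensemble has a cycle of $p$ trapping sets for all large $m$ (Theorem 2).
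- For $m\le2$, every orbit of every ensemble converges (Proposition 1).

For each large $m$, the examples can be chosen with positive rate and with $\epsilon$ below the potential threshold. They do not contradict the threshold saturation theorem of [6], or convergence from the standard initialization. They show that the two lemmas above do not extend to general initial densities, and that no other potential can decrease strictly at every nonstationary step.

Several tools come from earlier work. The piecewise-linear rules for the dimensions of large random subspaces appear in [11], [12]. Poisson descriptions of high-degree nodes are common in degree design; see, e.g., [13]. Lemma 2 uses the tilting method of [14], and the proof of Lemma 6 is in the spirit of covering relations [15].

Section II recalls the setting. Section III analyzes single nodes and defines the ensembles. Section IV contains the two constructions and ends with the theorems. Section V concludes the paper.

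### A. Notations

We write $u_+=\max\{u,0\}$, $\|\cdot\|$ for the $\ell^1$ norm, and $\mathrm{Poi}(u)$ for a Poisson variable of mean $u$. VN and CN stand for variable node and check node. We also put
$$Q_j=\prod_{i=1}^{j}(1-2^{-i}),\qquad \Pi(u)=\prod_{i\ge0}(1-2^{-i}u).$$

## II. Preliminaries

### A. Ensembles and Densities

We use the setting of [6]. The ensemble LDPC$(\lambda,\rho,m)$ has edge-perspective degree distributions $\lambda,\rho$, node-perspective distributions $L,R$, and independent uniform edge labels from the invertible binary $m\times m$ matrices. Each bit is erased independently with probability $\epsilon$.

A message is a subspace of $\mathbb F_2^m$, uniformly distributed given its dimension. Its *density* $\mathtt x=(x_0,\dots,x_m)$ is the law of that dimension. Let $\mathcal X$ be the set of densities, let $\Delta_0$ be the point mass at $0$, and let $H(\mathtt x)=\sum_j jx_j$. The densities $\mathtt x\boxdot\mathtt y$ and $\mathtt x\boxtimes\mathtt y$ describe the intersection and the sum of independent messages. The channel density $\mathtt c_\epsilon$ is binomial with parameters $m,\epsilon$.

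### B. Density Evolution and the Potential Function

DE is the recursion $\mathtt x^{(l+1)}=\mathtt T(\mathtt x^{(l)})$, where
$$\mathtt T(\mathtt x)=\mathtt c_\epsilon\boxdot\lambda^{\boxdot}(\mathtt y),\qquad \mathtt y=\rho^{\boxtimes}(\mathtt x).$$
The potential of [6] is given by
$$\frac{U_{\rm s}(\mathtt x,\epsilon)}{L'(1)}=\sum_d\frac{\rho_d}{d}H(\mathtt x^{\boxtimes d})-\big[H(\mathtt x\boxtimes\mathtt y)-H(\mathtt y)\big]-\sum_d\frac{\lambda_d}{d}H(\mathtt c_\epsilon\boxdot\mathtt y^{\boxdot d}).\tag{1}$$
The energy gap $\Delta E(\epsilon)$ is the minimum of $U_{\rm s}$ over the fixed points other than $\Delta_0$, or $+\infty$ if there are none. The potential threshold is $\epsilon^{\rm pot}=\sup\{\epsilon:\Delta E(\epsilon)>0\}$.

We write $\mathtt x\preceq\mathtt x'$ if $\sum_{i\ge j}x_i\le\sum_{i\ge j}x'_i$ for all $j$. Both node updates preserve this order [6, Lemma 2].

## III. Loads and Nearly Regular Ensembles

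### A. The Output of a Single Node

**Definition 1.** The *load* of a VN-to-CN message is its dimension. The load of a CN-to-VN message is its codimension. At a CN put $C=m$, and at a VN let $C$ be the number of erased bits. For either kind of node, $O$ denotes the output load and $D$ denotes the sum of the input loads minus $C$.

**Lemma 1.** *Given $C$ and the input loads, $O\ge(-D)_+$ and $\mathbb E[2^O-1]\le2^{-D}$. In particular,*
$$\Pr\{O>0\}\le2^{-D},\qquad \Pr\{O\ge(-D)_++u\}\le2^{1-u}.$$

*Proof.* At a VN, an input of load $j$ lowers the dimension by at most $j$. It contains a given nonzero vector with probability at most $2^{-j}$. Summing over the nonzero vectors of the channel subspace bounds the expectation. Orthogonal complements give the CN case, and Markov's inequality gives the last two bounds. ∎

We also need the output law of an overloaded node, conditioned on the rare event $O>0$. For a nonnegative sequence $\sigma=(\sigma_j)_{j\ge1}$ with sum at most one, put
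$$f_\sigma(z)=1-\sum_j\sigma_jz^j,\qquad F_{\sigma,t}(z)=tf_\sigma(z)+\Lambda(z).$$
Here $\Lambda(z)=\ln z$ at a CN, and $\Lambda(z)=-\ln(1-\epsilon+\epsilon/z)$ at a VN. For $t>0$ and $\sigma\neq0$, the second derivative of $F_{\sigma,t}$ with respect to $\ln z$ is negative. Any critical point is thus the unique maximizer.

For $1/2<z<1$ and $j\ge1$, define
$$\omega_z(j)=\frac{(1-z)z^{j-1}}{Q_j}\prod_{i=1}^{j-1}\Big(1-\frac{2^{-i}}{z}\Big).$$
The $q$-binomial theorem [16] at $q=1/2$ states that
$$\sum_{j\ge0}\frac{u^j}{Q_j}\prod_{i=0}^{j-1}(1-2^{-i}v)=\frac{\Pi(uv)}{\Pi(u)},\qquad |u|<1.\tag{2}$$
Taking $u=z\zeta$ and $v=1/z$ gives
$$K(z,\zeta):=f_{\omega_z}(\zeta)=\Pi(\zeta)/\Pi(z\zeta).$$
Since $\Pi(1)=0$,the sequence $\omega_z$ is a probability distribution. The series $-\ln\Pi(u)$ has positive coefficients, so
$$\partial_z\partial_\zeta\ln K(z,\zeta)>0,\qquad 0<\zeta<1.\tag{3}$$

**Lemma 2.** *Let a node receive $\mathrm{Poi}(t_mm)$ messages whose loads are independent with law $\sigma^{(m)}$ on $\{1,\dots,m\}$.*

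*1) For every $z\in[1/2,1]$, we have $\Pr\{O>0\}\le\exp(-mF_{\sigma^{(m)},t_m}(z))$.*

*2) Suppose that $t_m\to t>0$ and that $\sigma^{(m)}\to\sigma$ coordinatewise, with $\sigma_1>0$. If $F_{\sigma,t}$ has a critical point $z\in(1/2,1)$, then*
$$\Pr\{O>0\}=e^{-m(F_{\sigma,t}(z)+o(1))},\qquad \sum_{j\ge1}j\,\big|\Pr\{O=j\mid O>0\}-\omega_z(j)\big|\to0 .$$

The proof is in Appendix A.

### B. Nearly Regular Ensembles

**Definition 2.** Fix $R_0\in(0,1)$ and finite lists of VN and CN *classes*. A class is a pair $(t,w)$ of positive numbers. For small $\delta>0$, give that class degree $\lceil t/\delta\rceil+1$ and edge fraction $\delta w$. Assign the remaining edges to *bulk* nodes, whose degree is $d_{\rm c}=2\lceil\delta^{-3/2}\rceil$ on the CN side and $d_{\rm v}=\lceil(1-R_0)d_{\rm c}\rceil$ on the VN side.

We use the scaled coordinates $a_j=x_j/\delta$ and $b_j=y_{m-j}/\delta$, for $1\le j\le m$. DE then reads $a\mapsto b=\mathcal C(a)\mapsto\mathcal V(b)$. A class $(t,w)$ contributes $w\Pr\{O=j\}$ to coordinate $j$ of the output.

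If $\|a\|$ is bounded, the nonzero input loads of a CN in class $(t,w)$ can be coupled with a Poisson collection of intensity $ta$. The coupling fails with probability $O((1+t)\delta)$, uniformly in $m$. The same holds at a VN, with $b$ in place of $a$.

**Lemma 3.** *Fix $m$ and the classes. As $\delta\to0$, the design rate tends to $R_0$ and $\liminf\epsilon^{\rm pot}\ge1-R_0$.*

*Proof.* The classes contribute $O(\delta^2)$ to $\sum\lambda_d/d$ and $\sum\rho_d/d$, while the bulk contributes order $\delta^{3/2}$. This gives the rate.

Fix $\epsilon<1-R_0$. Let $\mathtt x\ne\Delta_0$ be a fixed point and put $P=1-x_0$. We claim that $Pd_{\rm c}\to\infty$, uniformly over such fixed points. Suppose instead that $Pd_{\rm c}\le A$ for arbitrarily small $\delta$. Then $y_0\ge e^{-2A}$ and $1-y_0\le d_{\rm c}P$. All VN degrees are at least $t_*/\delta$ for a fixed $t_*>0$, so
$$P\le d_{\rm c}P\,(1-e^{-2A})^{t_*/\delta-2}<P,$$
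a contradiction.

Put $h_d=H(\mathtt x^{\boxtimes d})$. The claim and Lemma 1 give $h_{d_{\rm c}/2}\to m$. The sequence $h_d$ is concave, because the dimension gained from one more summand decreases as the sum grows.

The first two terms of (1) add up to $\sum_d\rho_d[h_d/d-(h_d-h_{d-1})]$. By concavity every bracket is nonnegative, and the bulk bracket is at least $(2h_{d_{\rm c}/2}-m)/d_{\rm c}$. The last sum in (1) is at most $\epsilon m\sum\lambda_d/d$. Therefore
$$\frac{U_{\rm s}(\mathtt x,\epsilon)}{L'(1)}\ge\frac m{d_{\rm c}}\Big(1-\frac{\epsilon}{1-R_0}-o(1)\Big)>0.\qquad∎$$

## IV. Oscillation and Chaos

### A. Cycles of Trapping Sets

We first construct a periodic solution of a simpler recursion, and then transfer it to DE.

**Definition 3.** Take classes $(t_i,w_i)$, put $W=\sum_iw_i$, and let $\kappa,c_0>0$ satisfy $\kappa W\max_it_i\le1/2$. Grow a random tree from a root VN as follows. Each VN chooses a class $I$ with $\Pr\{I=i\}=w_i/W$ and has $\mathrm{Poi}(\kappa t_I)$ child CNs. Each CN has $\mathrm{Poi}(W)$ child VNs. The tree is almost surely finite.

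Given a sequence $\mu=(\mu_l)_{l\in\mathbb Z}$, define the root value at time $l$ recursively by
$$X_l=\Big(1-t_I\mu_l-\sum_{\text{child CNs}}\Big(1-\sum_{\text{their children}}X_{l-1}\Big)_+\Big)_+ .\tag{4}$$
Put $\Phi_l(\mu)=c_0\exp(-W\Pr\{X_l>0\})$.

The value $X_l$ is nonincreasing in $\mu$. For $\eta>0$, let $X_l^+$ and $X_l^-$ be the values for the sequences $\mu-\eta$ and $\mu+\eta$, respectively.

**Lemma 4.** *Let $p=2$, or $p\ge5$ be odd, or $p\ge15$. There are parameters as in Definition 3, a $p$-periodic sequence $\mu$, and $\eta>0$ with the following properties.*

*1) For all $l$, we have $|\Phi_l(\mu\pm\eta)-\mu_{l+1}|<\eta$.*

*2) Any two distinct residues modulo $p$ can be ordered as $l,l'$ so that $\Pr\{X_l^->u\}\ge\Pr\{X_{l'}^+>u\}+1/4$ for some $u>0$.*

*Proof.* We specify a class by its *residual* $r=1-t$ and its weight. Let $\nu_0,\nu_1,\nu_2$ be finitely supported positive measures on $\mathbb R$, to be chosen later, with $\nu_2(\mathbb R)=1$. Put $G_i(u)=\nu_i((-\infty,u))$. Use the following classes, where $\theta$ ranges over the atoms of the corresponding measure.

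| Family | Residual | Weight |
|---|---|---|
| base | $2/5+\kappa$ | $1$ |
| 2 | $2/5-4\kappa+\kappa^2\theta$ | $\nu_2(\{\theta\})$ |
| 1 | $1/5-2\kappa+\kappa^2\theta$ | $\kappa\,\nu_1(\{\theta\})$ |
| 0 | $\kappa^2\theta$ | $\kappa^2\nu_0(\{\theta\})$ |

We let $\kappa\to0$, so that $W\to2$. Write $\mu_l=1+\kappa^2d_l$ with $|d_l|\le1$. Then $1-t\mu_l=r-\kappa^2td_l$.

*Step 1: trees whose outcome depends on $d$.* Define the *order* of a tree as its number of CNs, plus its number of family-1 VNs, plus twice its number of family-0 VNs. Trees of order at least three have total probability $O(\kappa^3)$. Consider a tree of order at most two.

Let $Z$ be the root value before the outer positive part in (4). The *active subtree* consists of the root and the nodes joined to it through nodes of positive value. Expanding (4) shows that $Z$ is the sum of $r-\kappa^2td$ over the active VNs, each taken at its own time, minus the number of active CNs.

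If the event $Z\le0$ depends on $d$, then by continuity $Z=0$ for some $d$. Compare the terms of order $1$ and of order $\kappa$ in this equation. For small $\kappa$, the active subtree must be one of the following:

- a single family-0 VN;
- one CN, two base VNs and one family-1 VN;
- two CNs, four base VNs and one family-2 VN.

Each of these already has order two. Any further node would be a leaf VN of positive value below an active CN, and so would itself be active. Hence the active subtree is the whole tree.

In the third case, positivity of the values leaves two shapes. In the first, the root has two CNs with two leaves each. In the second, the root has one CN with two children, one of which has a CN with two leaves.

*Step 2: their contribution.* In the third case, the family-2 VN has five possible positions. Multiplied by $W$, the probabilities of the two shapes are asymptotic to $\frac58$ and $\frac52$ times $(3\kappa/5)^2e^{-4}\nu_2(\{\theta\})$.

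In the second case, the corresponding quantities are $\frac25$ and $\frac35$ times $\kappa^2e^{-2}\nu_1(\{\theta\})$, for a family-1 root and a base root, respectively.

In all three cases $Z=\kappa^2(\theta-\sum td)+O(\kappa^3)$, with the sum taken over the VNs. Consequently
$$W\Pr\{X_l=0\}=\gamma_\kappa+\kappa^2\Psi(d_l,d_{l-1},d_{l-2})+O(\kappa^3),\tag{5}$$
where $\gamma_\kappa$ depends on neither $d$ nor $l$, and
$$\begin{aligned}\Psi(u,v,v')={}&G_0(u)+\frac{e^{-2}}5\Big[2G_1\Big(\frac{4u+6v}5\Big)+3G_1\Big(\frac{3u+7v}5\Big)\Big]\\&+\frac{9e^{-4}}{40}\Big[G_2\Big(\frac{3u+12v}5\Big)+4G_2\Big(\frac{3u+6v+6v'}5\Big)\Big].\end{aligned}$$
This is valid whenever no argument of $G_i$ is an atom of $\nu_i$.

*Step 3: a periodic solution.* Choose $j$ coprime to $p$ with $|j/p-1/2|\le1/9$. We can take $j=1$ for $p=2$, and $j=(p-1)/2$ for odd $p\geq5$. For even $p\ge16$, take whichever of $p/2-1$ and $p/2-2$ is odd. Then $\chi=-2\cos(2\pi j/p)$ lies in $(3/2,2]$.

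Put $d_l=A\cos(2\pi jl/p+\phi)$, where $A>0$ is small and $\phi$ makes the $p$ values distinct. Since $d_{l+1}+\chi d_l+d_{l-1}=0$, for every $M$ we have
$$d_{l+1}=(M-\chi)d_l+(M\chi-1)d_{l-1}+Md_{l-2}.$$
For large $M$, the coefficient vector can be written as
$$(M-\chi,\ M\chi-1,\ M)=A_0(1,0,0)+A_1(17,33,0)+A_2(5,12,8)$$
with all $A_i>0$. Indeed, $A_2=M/8$, $\ 33A_1=M(\chi-3/2)-1$, and $A_0\ge M(3/8-17/66)-2$.

If $G_0,G_1,G_2$ were affine and increasing, their contributions to $\Psi$ would have gradients proportional to these three vectors. Choose the slopes that give the coefficients $A_i$.

Along our periodic sequence, each $G_i$ is evaluated at finitely many points. Place one atom strictly between each two consecutive points, so that $G_i$ has the chosen increments. For small $A$ this uses less than unit mass in $\nu_2$. Put the remaining mass at one point beyond all the arguments.

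Now $\Psi(d_l,d_{l-1},d_{l-2})-d_{l+1}$ is independent of $l$. Moreover, $\Psi$ does not change when $d$ is shifted by $\pm\eta_0$, for a sufficiently small $\eta_0>0$. Put $\eta=\eta_0\kappa^2$. By (5), a suitable $c_0$ gives
$$\Phi_l(\mu\pm\eta)=1+\kappa^2d_{l+1}+O(\kappa^3).$$
This proves 1) for small $\kappa$.

For 2), take $\eta_0$ smaller than half the least gap between the values $d_l$, and suppose $d_l<d_{l'}$. Let $u$ be the value of a childless base VN at $d_{l'}-\eta_0$. Then $X^+_{l'}\le u$ always. On the other hand, $X_l^->u$ whenever the root is a childless base VN, which has probability $1/2-O(\kappa)$. ∎

**Lemma 5.** *Take the parameters of Lemma 4, an integer $k\ge1$, and $R_0\in(0,1)$. Let $s>0$ be sufficiently small and put $\epsilon=1/(k+s)$. There are classes and constants $m_0,\delta_0$ with the following property. For all $m\ge m_0$ and $\delta\le\delta_0$, there are disjoint nonempty compact convex sets $\mathcal B_l\subset\mathcal X$, indexed modulo $p$, such that $\mathtt T(\mathcal B_{l-1})\subseteq\operatorname{int}\mathcal B_l$.*

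*Proof.* Call a load divided by $\epsilon m$ a *size*. The whole space has size $k+s$, and the size of the channel subspace tends to $1$ in probability as $m\to\infty$. Put
$$n=\frac{c_0k}{\kappa s},\qquad w_*=\frac{\kappa e^n(k-1)!}{n^{k-1}}.$$
Use the single CN class $(1,w_*)$. The VN classes are the $(t_i,w_i)$ of Lemma 4 and one *source* class $(t_0,n)$.

We choose small constants in the order $\xi,s,\xi',t_0$. After that we take $m$ large and $\delta$ small, independently of each other.

Let $\mathcal P_l$ be the set of densities $\pi$ for which, for all $u\ge0$,
$$\Pr\{X_l^->u\}-\xi\le\pi(\text{size}>u)\le\Pr\{X_l^+>u\}+\xi.\tag{6}$$
Let $\mathcal B_l$ be the set of densities satisfying $\|a-n\mathtt c_\epsilon-W\pi\|\le\xi'$ for some $\pi\in\mathcal P_l$. The norm is taken over the coordinates $1,\dots,m$.

These sets are compact and convex, and they are disjoint by Lemma 4(2). They are nonempty, because rounding $X_l^-$ up to the grid of sizes keeps it at most $X_l^+$ for large $m$.

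Fix $\mathtt x\in\mathcal B_{l-1}$ and a corresponding $\pi$.

*Step 1: bulk and source nodes.* A fraction $\Omega(\delta)$ of the messages in each direction has size at least $1/2$. Toward the CNs this follows from the term $n\mathtt c_\epsilon$. Toward the VNs it follows by considering CNs of class $(1,w_*)$ that receive $k-1$ such source messages and no other load.

By Lemma 1, any $4(k+1)$ inputs of size at least $1/2$ make the output load zero with probability at least $1/2$. A bulk node therefore has nonzero output with probability $\exp(-\Omega(\delta^{-1/2}))=o(\delta)$, uniformly in $m$.

It follows that a source VN has an input of nonzero load with probability at most $t_0w_*+o(1)$. Otherwise its output is its channel subspace.

*Step 2: the other VNs.* Choose a class $I$ as in Definition 3, and let $\pi'$ be the output density of a VN of that class. Up to an event of arbitrarily small probability, its nonzero inputs come from $\mathrm{Poi}(t_Iw_*)$ CNs. Each such CN receives $\mathrm{Poi}(n)$ messages of density $\mathtt c_\epsilon$ and $\mathrm{Poi}(W)$ messages of density $\pi$.

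Let $j$ be the number of messages of the first kind, and let $\Sigma$ be the total size of those of the second kind. By Lemma 1, the output size of the CN is $(k+s-j-\Sigma)_+$, up to an error that vanishes in probability as $m\to\infty$. There are four cases.

- CNs with $j>k$ contribute nothing in the limit.
- The expected number of CNs with $j\le k-2$ is $O(s)$.
- There are $\mathrm{Poi}(\kappa t_I)$ CNs with $j=k-1$. Each contributes $(1-\Sigma)_+$, up to an error of at most $s$.
- There are $\mathrm{Poi}(c_0t_I/s)$ CNs with $j=k$. Each contributes $(s-\Sigma)_+$.

Given $I$, the total contribution of the last group has variance $O(s)$. Its mean lies between
$$t_Ic_0e^{-W\pi(\text{size}>0)}\quad\text{and}\quad t_Ic_0e^{-W\pi(\text{size}>s)}.$$
Apply (6) and Lemma 4(1), and note that $\Pr\{X_{l-1}^->s\}\to\Pr\{X_{l-1}^->0\}$ as $s\to0$. For small $\xi$ and $s$, the mean lies inside the interval with endpoints $t_I(\mu_l\pm\eta)$. Its distance from both endpoints is bounded below independently of $s$.

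This margin absorbs the errors above. By Lemma 1, except with probability $\xi/2$, the output size of the VN lies between the two values of (4) obtained with $\mu_l+\eta$ and $\mu_l-\eta$. In these two expressions the children have law $\pi$. In particular, the output is exactly zero when the larger expression is zero.

By (6), each child can be coupled to be at most $X^+_{l-1}$, except with probability $\xi$. It can separately be coupled to be at least $X^-_{l-1}$, with the same exceptional probability. The expected number of children is at most $1/2$, and (4) is increasing in their values. Hence $\pi'\in\mathcal P_l$.

Finally, Step 1 shows that the new scaled vector is within $O(nt_0w_*)+o(1)<\xi'$ of $n\mathtt c_\epsilon+W\pi'$. It therefore lies in the interior of $\mathcal B_l$. ∎

### B. Orbits With Prescribed Itineraries

Fix $\epsilon\in(0,1)$ and $N\ge2$. Put $\zeta_0=3/4$, $z_1=2/3$, $z_2=4/5$, and
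$$\sigma^\tau=(1-\tau)\omega_{z_1}+\tau\omega_{z_2},\qquad \bar\tau_i=\frac i{N+1}\quad(1\le i\le N).$$
The parameter $\tau$ will be the proportion in which the outputs of two VN classes are mixed. The CN update will map a neighborhood of each $\bar\tau_i$ to load distributions near $\omega_{\zeta_0}$. The VN update will then stretch each of these neighborhoods across all the $\bar\tau_i$.

*The CN classes.* Define
$$g_\sigma(\zeta)=\Big(\sum_jj\sigma_j\zeta^j\Big)^{-1},\qquad \Theta_\sigma(\zeta)=g_\sigma(\zeta)f_\sigma(\zeta)+\ln\zeta .$$
At a CN, $F_{\sigma,t}$ has critical point $\zeta$ exactly when $t=g_\sigma(\zeta)$. Its maximum is then $\Theta_\sigma(\zeta)$.

We have $\Theta_\sigma'=g_\sigma'f_\sigma<0$. Also, $\Theta_{\sigma^\tau}(\zeta)$ is strictly increasing in $\tau$. To see this, note that $g_\sigma f_\sigma=-1/(\zeta\,\partial_\zeta\ln f_\sigma)$ is a ratio of affine functions of $\tau$, and that (3) orders its values at $\tau=0$ and $\tau=1$.

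For numbers $\bar\alpha_i>0$, put
$$a^i=\bar\alpha_i\sigma^{\bar\tau_i},\qquad t_i=g_{\sigma^{\bar\tau_i}}(\zeta_0)/\bar\alpha_i,\qquad J_i=\Theta_{\sigma^{\bar\tau_i}}(\zeta_0).$$
Let $\bar r(j,j')$ be the mean rank of a uniform binary $j\times j'$ matrix, and put
$$B_i=\sum_{j,j'}a^i_j\,\omega_{\zeta_0}(j')\,\bar r(j,j').$$
We choose the $\bar\alpha_i$ so that three properties hold.

- **(P1)** For $i'\ne i$, some $z\in(1/2,1)$ satisfies $F_{\sigma^{\bar\tau_i},\,t_{i'}\bar\alpha_i}(z)>J_{i'}$.
- **(P2)** For $i'\ne i$, some tail sum of $a^i$ strictly exceeds that of $a^{i'}$.
- **(P3)** The $B_i$ are distinct.

First try $\bar\alpha_i=1/f_{\sigma^{\bar\tau_i}}(\zeta_0)$. Then $J_i=t_i+\ln\zeta_0$, and the $t_i$ are distinct. At $\zeta_0$, the function in (P1) has value $J_{i'}$ and derivative $(1-t_{i'}/t_i)/\zeta_0\ne0$. Thus (P1) holds.

The distinct vectors $a^i$ all satisfy $\sum_ja^i_j(1-\zeta_0^j)=1$. The left side is a combination of the tail sums with positive coefficients, so (P2) holds.

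Both properties are open, and $B_i$ is a positive multiple of $\bar\alpha_i$. A small change of the $\bar\alpha_i$ therefore gives (P3) as well. The CN classes are $(mt_i,e^{mJ_i})$, for $1\le i\le N$.

*The VN classes.* For $h=1,2$, choose $t'_h>0$ so that the VN function $F_{\omega_{\zeta_0},t'_h}$ has critical point $z_h$. This is possible because $\Lambda'>0$ and $f'_{\omega_{\zeta_0}}<0$. Let $J'_h$ be the maximum of this function. The VN classes are $(mt'_h,e^{mJ'_h})$.

For $\zeta$ near $\zeta_0$, let $\hat\beta_h(\zeta)$ be the value of $\beta$ solving $\max_zF_{\omega_\zeta,\,t'_h\beta}(z)=J'_h$. The implicit function theorem gives
$$\hat\beta_h(\zeta_0)=1,\qquad \hat\beta_h'(\zeta_0)=-\partial_\zeta\ln K(\zeta,z_h)\big|_{\zeta=\zeta_0}.$$
By (3), for $\zeta$ near $\zeta_0$,
$$\operatorname{sign}\big(\hat\beta_1(\zeta)-\hat\beta_2(\zeta)\big)=\operatorname{sign}(\zeta-\zeta_0).\tag{7}$$

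**Lemma 6.** *Fix $\gamma>0$ and $R_0\in(0,1)$. For all large $m$ and every $\delta\le2^{-m^2}$, the ensemble with these classes has the following property. For every $p$ and every $p$-periodic sequence $(s_l)$ in $\{1,\dots,N\}$, there is a $p$-periodic DE orbit such that, for all $l$,*
$$\|a^{(l)}-a^{s_l}\|\le\gamma,\qquad \Big|\frac{U_{\rm s}(\mathtt x^{(l)},\epsilon)}{L'(1)}-\frac m{R'(1)}+\delta^2B_{s_l}\Big|\le\gamma\delta^2 .$$

*Proof.* For scaled inputs whose norm is bounded above and away from zero, Lemma 1 shows that a bulk node has nonzero output with probability at most $2^m\exp(-\Omega(\delta^{-1/2}))$. The Poisson approximation has error $O(m\delta)$. After scaling, both errors are smaller than every exponential in $m$, so Lemma 2 applies to the classes. Write $\mathcal V=\mathcal V_1+\mathcal V_2$ for the contributions of the two VN classes, with the bulk included in $\mathcal V_1$.

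*Step 1: a fixed-point problem.* Choose small constants in the order $\eta_0,\eta_1,\eta_2$. For each $l$ modulo $p$, introduce scalar variables with
$$|\alpha_l-\bar\alpha_{s_l}|\le\eta_0,\qquad|\beta_l-1|\le\eta_0,\qquad|\tau_l-\bar\tau_{s_l}|\le\eta_1.$$
Also introduce probability vectors $\varphi_l^1,\varphi_l^2$ on $\{1,\dots,m\}$ with $\|\varphi_l^h-\omega_{z_h}\|\le\eta_2$. Put
$$a^{(l)}=\alpha_l\big((1-\tau_l)\varphi^1_l+\tau_l\varphi^2_l\big),\qquad b^{(l)}=\beta_l\,\frac{\mathcal C(a^{(l)})}{\|\mathcal C(a^{(l)})\|}.$$

By continuity, we can choose the constants so that the following statements hold. They hold for each symbol $i$, all $\alpha,\beta,\tau$ in the corresponding ranges, and every nonnegative $\sigma$ of sum at most one with $\|\sigma-\sigma^\tau\|\le\eta_2$.

- We have $\sigma_1>0$, the CN function $F_{\sigma,t_i\alpha}$ has a critical point in $(1/2,1)$, and (P1) persists at $(\sigma,\alpha)$.
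- The equation $\Theta_\sigma(\zeta)=J_i$ has a root $\zeta(\sigma)$ near $\zeta_0$. At this root (7) holds, and both VN functions $F_{\omega_{\zeta(\sigma)},t'_h\beta}$ have critical points in $(1/2,1)$.
- The numbers $\hat\alpha(\sigma)=g_\sigma(\zeta(\sigma))/t_i$ and $\hat\beta_h(\zeta(\sigma))$ lie strictly inside the ranges of $\alpha$ and $\beta$, respectively.
- At the lower endpoint for $\tau$, we have $\zeta(\sigma)<\zeta_0$. At the upper endpoint, we have $\zeta(\sigma)>\zeta_0$.

The last statement follows from the two monotonicity properties of $\Theta$. We also keep the ranges of $\tau$ inside $(0,1)$.

Let $[\,\cdot\,]$ denote Euclidean projection onto the range of the variable being updated. Consider the continuous map
$$\begin{aligned}\alpha_l&\leftarrow\big[\alpha_l+\|\mathcal C(a^{(l)})\|-\beta_l\big],\\ \beta_l&\leftarrow\big[\beta_l+\|\mathcal V(b^{(l)})\|-\alpha_{l+1}\big],\\ \tau_l&\leftarrow\big[\tau_l+\|\mathcal V_2(b^{(l)})\|/\|\mathcal V(b^{(l)})\|-\tau_{l+1}\big],\\ \varphi^h_{l+1}&\leftarrow\big[\mathcal V_h(b^{(l)})/\|\mathcal V_h(b^{(l)})\|\big].\end{aligned}$$
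Its domain is compact and convex, so Brouwer's theorem gives a fixed point. If no projection is active there, then $b^{(l)}=\mathcal C(a^{(l)})$ and $a^{(l+1)}=\mathcal V(b^{(l)})$. The fixed point is then a DE orbit.

*Step 2: no projection is active for large $m$.* Take any sequence $m\to\infty$, with arbitrary choices of $\delta$, of the periodic sequence, of the fixed point, and of the index $l$. Pass to a subsequence on which $s_l=i$ is constant, $(\alpha_l,\beta_l,\tau_l)\to(\alpha,\beta,\tau)$, and $a^{(l)}/\alpha_l\to\sigma$ coordinatewise. At a fixed point, a scalar variable with positive increment equals its upper endpoint. One with negative increment equals its lower endpoint.

By (P1) and Lemma 2(1), the CN classes other than $i$ contribute exponentially little. If $\alpha<\hat\alpha(\sigma)$, Lemma 2(2) gives $\|\mathcal C(a^{(l)})\|\to\infty$. Then $\alpha$ is the upper endpoint, a contradiction. If $\alpha>\hat\alpha(\sigma)$, this norm tends to zero and $\alpha$ is the lower endpoint, again a contradiction.

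Hence $\alpha=\hat\alpha(\sigma)$ is interior, and $\|\mathcal C(a^{(l)})\|=\beta_l$ eventually. Lemma 2(2) now gives $b^{(l)}/\beta_l\to\omega_\zeta$, where $\zeta=\zeta(\sigma)$.

The same argument at the VNs shows that $\beta=\max_h\hat\beta_h(\zeta)$ is interior. Thus $\|\mathcal V(b^{(l)})\|=\alpha_{l+1}$ eventually.

Suppose that $\zeta>\zeta_0$. By (7), $\|\mathcal V_2(b^{(l)})\|\to0$, so the increment of $\tau_l$ is negative. Then $\tau$ is the lower endpoint, where $\zeta<\zeta_0$. This is a contradiction. If $\zeta<\zeta_0$, then $\|\mathcal V_1(b^{(l)})\|\to0$ and $\tau$ is the upper endpoint, which is also impossible.

Hence $\zeta=\zeta_0$, the value $\tau$ is interior, and $\beta=1$. By Lemma 2(2), the normalized output of VN class $h$ tends to $\omega_{z_h}$. The last projection is therefore eventually inactive as well.

Since all the choices were arbitrary, no projection is active once $m$ is large, uniformly in $\delta$ and in the periodic sequence. Small values of $\eta_0,\eta_1,\eta_2$ give the first bound of the lemma.

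*Step 3: the potential.* Step 2 also shows that $\sum_jj|b^{(l)}_j-\omega_{\zeta_0}(j)|\to0$ and that $\sum_jja_j^{(l)}$ is bounded, both uniformly. Hence $m-H(\mathtt y)$ and $H(\mathtt T(\mathtt x))$ are $O(\delta)$ along the orbit.

All degrees are $\Omega(m/\delta)$. The first sum in (1) is therefore $m/R'(1)-O(\delta^2/m)$, and the last sum is $O(\delta^2/m)$.

The bracket in (1) equals $\delta^2\sum a_jb_{j'}r_m(j,j')$. Here $r_m(j,j')$ is the mean rank of the projection of a random $j$-dimensional subspace onto a $j'$-dimensional quotient of $\mathbb F_2^m$. We have $r_m(j,j')\le j'$ and $r_m(j,j')\to\bar r(j,j')$. So the bracket divided by $\delta^2$ differs from $B_{s_l}$ by $O(\|a^{(l)}-a^{s_l}\|)+o(1)$. Small values of $\eta_0,\eta_1,\eta_2$ give the second bound. ∎

### C. Theorems for Oscillation and Chaos

**Theorem 1.** *Let $0<\epsilon<1-R_0<1$ and $N\ge2$. For every sufficiently large $m$, there is an ensemble LDPC$(\lambda,\rho,m)$ with design rate arbitrarily close to $R_0$ and with $\epsilon<\epsilon^{\rm pot}$. It has at most three VN degrees and at most $N+1$ CN degrees, and there are nonempty compact sets $\mathcal K_1,\dots,\mathcal K_N\subset\mathcal X$ with the following properties.*

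*1) For every sequence $(s_l)_{l\ge0}$ in $\{1,\dots,N\}$, some DE orbit satisfies $\mathtt x^{(l)}\in\mathcal K_{s_l}$ for all $l$. If the sequence is periodic, the orbit can be chosen with the same minimal period.*

*2) The sets $U_{\rm s}(\mathcal K_i,\epsilon)$ lie in pairwise disjoint intervals.*

*3) Densities in different sets $\mathcal K_i$ are incomparable.*

*In particular, $\mathtt T$ has topological entropy at least $\ln N$, orbits of every period, and $N$ pairwise incomparable fixed points.*

*Proof.* Apply Lemma 6 with a small $\gamma$, and take $\delta$ small enough for Lemma 3. Let $\mathcal K_i$ be the closure of the set of all points with symbol $i$ on the resulting periodic orbits. Properties (P3) and (P2) give 2) and 3).

Every finite word occurs in a periodic sequence, so compactness and the continuity of $\mathtt T$ give 1). The sets $\mathcal K_i$ are at positive distance from one another. There are thus $N^l$ uniformly separated orbit segments of length $l$, which gives the entropy bound. ∎

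**Theorem 2.** *Let $p=2$, or $p\ge5$ be odd, or $p\ge15$. Let $k\ge1$ be an integer and let $R_0\in(0,1)$. For every $\epsilon<1/k$ sufficiently close to $1/k$, there is a pair $(\lambda,\rho)$ with design rate arbitrarily close to $R_0$ such that the following holds for all sufficiently large $m$.*

*There are $p$ disjoint compact convex subsets of $\mathcal X$ with nonempty interiors, each of which $\mathtt T$ maps into the interior of the next, cyclically. Hence DE fails to converge on a nonempty open set of initial densities, and it has an orbit of minimal period $p$.*

*If $\epsilon<1-R_0$, then for each such $m$ the pair can also be chosen so that $\epsilon<\epsilon^{\rm pot}$.*

*Proof.* Combine Lemmas 4 and 5, with a fixed small $\delta$. Brouwer's theorem applied to the $p$-th iterate of $\mathtt T$ on $\mathcal B_0$ gives the periodic orbit. For the last statement, fix $m$, decrease $\delta$, and apply Lemma 3. ∎

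**Remark 1.** By Theorem 1(1) and (2), the potential can increase infinitely often along one orbit. Changing the potential does not help. A function that decreases strictly at every nonstationary step cannot exist for a map with a nonconstant periodic orbit.

Some lower bound on $m$ is necessary in both theorems.

**Proposition 1.** *If $m\le2$, then DE converges to a fixed point for every $(\lambda,\rho)$, every $\epsilon$, and every initial density.*

The proof is in Appendix B.

## V. Conclusion

We examined how far the convergence and monotonicity lemmas of [6] extend beyond initial densities that are comparable with their first iterate. Convergence extends to all initial densities for $m\le2$. For large $m$, both properties fail in suitable irregular ensembles, even below the potential threshold. DE can then follow arbitrary itineraries, and for erasure probabilities slightly below $1/k$ it can oscillate on an open set.

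The constructions use very large degrees, and we have not estimated how large $m$ must be. The smallest $m$ that admits a nonconvergent orbit remains open. So does the existence of such an orbit for a regular ensemble.

## Appendix A: Proof of Lemma 2

The generating function of $D$ is
$$\mathbb E z^D=\exp\big(-mF_{\sigma^{(m)},t_m}(z)\big).$$
Claim 1) follows from Lemma 1, since $\min\{1,2^{-D}\}\le z^D$ for $z\in[1/2,1]$.

For Claim 2), the functions $f_{\sigma^{(m)}}$ converge locally uniformly in the unit disk. Hence $F_{\sigma^{(m)},t_m}$ has a critical point $z_m\to z$. Let $\widetilde\Pr$ be the law tilted by $z_m^D$.

Under this law, the number of inputs of load $j$ is $\mathrm{Poi}(mt_m\sigma^{(m)}_jz_m^j)$. At a VN, $C$ is binomial with success probability at least $\epsilon$. The conditional law of $O$ given $C$ and the loads is unchanged.

Thus $D$ is a sum of $m$ independent, identically distributed integer variables of mean zero. Their tails are uniformly exponential. Their laws converge, and the limit has span one because $\sigma_1>0$. In particular, their characteristic functions converge uniformly to a function of modulus less than one on $0<|u|\le\pi$. The Fourier proof of the local limit theorem therefore applies. It shows that $\sqrt m\,\widetilde\Pr\{D=d\}$ is bounded uniformly in $m$ and $d$, and tends to the same constant $g>0$ for every fixed $d$.

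Except with exponentially small tilted probability, every load is at most $m/2$ and $C\ge\epsilon m/2$. Fix such loads with $D=d$. Replace an input of load $j$ by $j$ independent uniform vectors at a CN, or by $j$ independent uniform linear functionals at a VN. The total variation error is at most $(m+|d|)2^{-m/2}$.

After this replacement, $O$ is $C$ minus the rank of a uniform binary $C\times(C+d)$ matrix. By the classical rank formula [17], as $C\to\infty$ the probability that $O=j$ tends to
$$\frac{2^{-j(j+d)}Q_\infty}{Q_jQ_{j+d}},\qquad j\ge0,\quad j+d\ge0.$$

For arbitrary loads and $j\ge1$, Lemma 1 bounds the conditional probability of $O=j$ by $2^{1-j-d}$. This probability is zero if $j+d<0$. Substituting $i=j+d$ and using dominated convergence, we obtain
$$\frac{\sqrt m\,\Pr\{O=j\}}{\mathbb Ez_m^D}=\sum_dz_m^{-d}\sqrt m\,\widetilde\Pr\{D=d,\,O=j\}\ \longrightarrow\ \frac{gQ_\infty z^j}{Q_j}\sum_{i\ge0}\frac{(2^{-j}/z)^i}{Q_i}.$$
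The same bound shows that the left side is $O(z_m^j)$, uniformly in $j$.

By (2) with $v=0$, the last series equals
$$\frac1{\Pi(2^{-j}/z)}=\frac{\prod_{i=1}^{j-1}(1-2^{-i}/z)}{\Pi(1/(2z))}.$$
The limit is therefore a positive constant times $\omega_z(j)$. The uniform geometric bound lets us sum over $j$, with or without the weight $j$. This proves Claim 2). ∎

## Appendix B: Proof of Proposition 1

If two consecutive iterates are comparable under $\preceq$, the orbit is monotone from then on and converges. This settles $m=1$.

For $m=2$, put $u(\mathtt x)=x_1+x_2$ and $v(\mathtt x)=x_2$. Write $\mathtt x\lhd\mathtt x'$ if $u(\mathtt x)\le u(\mathtt x')$ and $v(\mathtt x)\ge v(\mathtt x')$. Any two densities are comparable under $\preceq$ or under $\lhd$. The node updates satisfy
$$u(\mathtt y)=1-\rho(1-u(\mathtt x)),\qquad v(\mathtt T(\mathtt x))=\epsilon^2\lambda(v(\mathtt y)).$$

By the first identity, $\mathtt x\lhd\mathtt x'$ implies $\mathtt y\preceq\mathtt y'$ or $\mathtt y\lhd\mathtt y'$. By the second, $\mathtt y\lhd\mathtt y'$ implies $\mathtt T(\mathtt x)\succeq\mathtt T(\mathtt x')$ or $\mathtt T(\mathtt x)\lhd\mathtt T(\mathtt x')$.

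Hence, if no two consecutive iterates are comparable under $\preceq$, the orbit is monotone under $\lhd$. Both coordinates then converge, and the limit is a fixed point by continuity. ∎

## References

[1] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge Univ. Press, 2008.

[2] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," arXiv:cs/0511100.

[5] I. Andriyanova and A. Graell i Amat, "Threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1311.2003.

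[6] Z. Zhang, M. Xu, C. Xu, D. Zeng, and Z. Sheng, "An entropy-based proof of threshold saturation for nonbinary SC-LDPC ensembles on the BEC," arXiv:2006.11740.

[7] J. Lyu and G. He, "SC-LDPC codes over $\mathbb F_q$: Minimum distance, decoding analysis and threshold saturation," arXiv:2512.24232.

[8] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[9] M. W. Hirsch and H. Smith, "Monotone maps: A review," *J. Difference Equ. Appl.*, vol. 11, 2005.

[10] L. Kocarev *et al.*, "Nonlinear dynamics of iterative decoding systems: Analysis and applications," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] A. Montanari and R. Urbanke, "Iterative coding for network coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] K. Tazoe, K. Kasai, and K. Sakaniwa, "Non-binary LDPC codes with large alphabet size," arXiv:1401.7290.

[13] S. Kudekar and R. Urbanke, "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

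[14] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[15] P. Zgliczyński and M. Gidea, "Covering relations for multidimensional dynamical systems," *J. Differential Equations*, vol. 202, 2004.

[16] G. Gasper and M. Rahman, *Basic Hypergeometric Series*, 2nd ed. Cambridge Univ. Press, 2004, Sec. 1.3.

[17] V. F. Kolchin, *Random Graphs*. Cambridge Univ. Press, 1999, Sec. 3.2.
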